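# Decoupling Interdiction from Demand in Fortified Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interdictor observes the demands on a fortified, directed, single-commodity network and then attacks at most $R$ arcs. We ask how many different attacks this interdictor needs. Let each demand lie between zero and a peak value, and let $\Lambda$ be the sum of the peaks. For every fixed fortification plan, we prove that a list of $(2R/\varepsilon)^{O(R^2/\varepsilon)}$ attacks, chosen in advance, comes within $\varepsilon\Lambda$ of the largest shortfall at every demand vector. The length of the list does not depend on the size of the network, its capacities, or the number of demand nodes. The result follows from an approximate max-plus decomposition that separates attack and protection from demand. For independent demands with finite variances, we deduce a bound on the value of observing the demand that holds uniformly over all networks. Exponential growth of the list in $R$ is unavoidable. With two commodities, each confined to prescribed arcs, no bound independent of the network exists even for $R=1$.

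*Key words:* Network interdiction; fortification; random demand; value of information; minimum cut.

## 1. Introduction

The weak points of a network move with its load. The bridge that matters most in the morning may be of little consequence in the evening. In maximum-flow interdiction (Wollmer 1964, Wood 1993) the load is fixed, and in the stochastic version of Cormican et al. (1998) the attacker commits before the uncertainty is resolved. Hien et al. (2020) study a stronger adversary. Their operator buys indestructible capacity, after which the interdictor sees the entire demand vector and chooses the $R$ arcs whose loss causes the largest shortfall. Their algorithm accordingly solves a new mixed-integer program for each sampled demand.

How much of this information can the interdictor use? A network with arc set $\mathcal A$ offers up to about $|\mathcal A|^R$ attacks, and the demand has one coordinate per customer. One might therefore expect larger networks to call for ever more attacks. We show that they do not, provided an error of a fixed fraction of the total peak demand is accepted.

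Two lines of research are related to this question. The first concerns short lists of decisions. *Finite adaptability* restricts a recourse decision to a few policies (Bertsimas and Caramanis 2010). Under objective uncertainty, a number of policies that grows with the dimension recovers the worst-case value (Hanasusanto et al. 2015), although it need not serve each realization well. *Contingency screening* in power systems produces short lists of dangerous outages on test networks (e.g., Kaplunovich and Turitsyn 2016).

The second line, which is closer to ours, concerns the structure of small cuts. Kleinberg (2003) and Feige and Mahdian (2006) show that a sample of nodes, of size independent of the graph, detects every large separation caused by a few failures. Anand et al. (2025) extend this to directed graphs. Their count of important separators shows that the sets cut off from a source by $R$ failures have VC dimension $O(R)$. With the packing bound of Haussler (1995), this gives a list of $(2/\varepsilon)^{O(R)}$ attacks for unfortified networks of *unlimited* capacity. That argument does not cover capacities, because then any subset of customers may be short of supply even without an attack. The cut-covering lemma of Kratsch and Wahlström (2020) treats unit capacities, and its bound grows with the number of terminals. For general capacities, we know of no earlier bound that is independent of both the network size and the number of customers.

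We obtain the following results.

(i) *Decoupling.* For one commodity, the shortfall is, up to $\varepsilon$ times the total peak demand, a maximum of $(2R/\varepsilon)^{O(R^2/\varepsilon)}$ terms. Each term is a function of attack and protection plus a function of demand. For a fixed plan, one attack per term suffices.

(ii) *Value of information.* Let the demands be independent, and let their total have mean $m$ and coefficient of variation $\nu\le 1/(2R)$. Then observing them adds $O\big(m(R\nu)^{2/3}\sqrt{\ln(1/\nu)}\big)$ to the expected shortfall. A union bound over attacks would give an estimate that grows with $|\mathcal A|$. An operator who only protects existing capacity can plan to the same accuracy from a single demand observation.

(iii) *Limits.* Some networks require $(1/\varepsilon)^{\Omega(R)}$ attacks. With two commodities on prescribed arcs, the number required is unbounded for $R=1$ and $\varepsilon=1/24$.

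Our upper bound is structural. It is too large for direct computation, and it does not match the lower bound.

The proof borrows three ideas. These are the monotone comparison of submodular minimization problems (Topkis 1978), branching with a minimum-cut value as the measure of progress (Marx 2006, Chen et al. 2009), and the principle that fixing a few variables weakens the dependence among the others (Raghavendra and Tan 2012).

Section 2 states the decomposition and its consequences. Section 3 gives the construction, Section 4 presents the lower bounds, and Section 5 concludes. Appendix A contains the main proofs. Appendix B treats variable capacities and two commodities.

## 2. A decoupled fortification model

### 2.1. Network description

Let $(\mathcal N,\mathcal A)$ be a directed network with disjoint sets $\mathcal S$ of sources and $\mathcal D$ of demand nodes. Sources have unlimited supply, and demand nodes may pass flow on. Arc $a$ has tail $t(a)$ and head $h(a)$. For $X\subseteq\mathcal N$, let $\delta(X)$ be the set of arcs entering $X$. For a vector $w$ and an index set $B$, we write $w(B)=\sum_{b\in B}w_b$. A demand vector $\xi\ge0$ is zero outside $\mathcal D$.

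Arc $a$ has real capacity $c_a\ge0$, of which $y_a\in[0,c_a]$ is indestructible. A plan $(y^{(1)},y^{(2)})$ of Hien et al. (2020) is represented by including the added capacity $y^{(2)}$ in $c$ and setting $y=y^{(1)}+y^{(2)}$. Statements about a fixed plan thus cover both protection and expansion. Statements in which $y$ varies while $c$ is fixed concern protection only.

Fix an integer $R\ge1$. An *attack* is a set $A$ of at most $R$ arcs, and it reduces the capacity of each $a\in A$ to $y_a$. Let $\phi(A,y,\xi)$ be the least total unmet demand after the attack, and let $\rho(y,\xi)=\max_A\phi(A,y,\xi)$. Put

$$f(X,\xi)=c(\delta(X))+\xi(\mathcal N\setminus X).$$

The max-flow min-cut theorem gives

$$\phi(A,y,\xi)=\xi(\mathcal N)-\min_{X\subseteq\mathcal N\setminus\mathcal S}\big\{f(X,\xi)-(c-y)(A\cap\delta(X))\big\}.\tag{1}$$

### 2.2. A reformulation

For $\varepsilon\in(0,1]$, define

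$$\ell=\lceil 28R^2/\varepsilon\rceil,\qquad K=K(R,\varepsilon)=(\ell+3)^{\ell}.$$

**Theorem 1.** *Fix a single-commodity network and a peak demand $\bar\xi\ge0$, and let $\Lambda=\bar\xi(\mathcal N)$. There are an index set $\mathcal P$ with $|\mathcal P|\le K$ and functions $\alpha_P,\beta_P$ $(P\in\mathcal P)$ such that*

$$0\le\phi(A,y,\xi)-\max_{P\in\mathcal P}\{\alpha_P(A,y)+\beta_P(\xi)\}\le\varepsilon\Lambda\tag{2}$$

*for every attack $A$, every $y\in[0,c]$, and every $\xi\in[0,\bar\xi]$. Each $\alpha_P$ takes values in $[0,R\Lambda]$, and each $\beta_P$ is 1-Lipschitz in every coordinate.*

Thus the table of shortfalls, with rows $(A,y)$ and columns $\xi$, is uniformly close to a table of bounded max-plus rank. Choosing a maximizer of each $\alpha_P(\cdot,y)$, or of each $\beta_P$, gives the following answer to our question.

**Corollary 1.** *In the setting of Theorem 1:*

1. *For each $y$, there is a list $\mathcal L$ of at most $K$ attacks such that*
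$$\max_{A\in\mathcal L}\phi(A,y,\xi)\ge\rho(y,\xi)-\varepsilon\Lambda\quad\text{for all }\xi\in[0,\bar\xi].$$
2. *Every nonempty compact set $\Xi\subseteq[0,\bar\xi]$ contains at most $K$ scenarios such that, for every $(A,y)$, one of them attains $\max_{\xi\in\Xi}\phi(A,y,\xi)$ to within $\varepsilon\Lambda$.*

An informant who sees the demand therefore needs to send the interdictor only $O(R^2\varepsilon^{-1}\log(2R/\varepsilon))$ bits.

### 2.3. Application to random demand

Let the disutility $u$ be nondecreasing and $\lambda$-Lipschitz on the range of possible shortfalls. The next result does not require bounded demands.

**Theorem 2.** *Let the demands be nonnegative and independent, and let their total have mean $m$ and finite variance $s^2$. Let $\xi'$ be an independent copy of $\xi$. For every single-commodity network and every $\varepsilon\in(0,1]$,*

$$\mathbb E\Big[\sup_{A,\;y\in[0,c]}|\phi(A,y,\xi)-\phi(A,y,\xi')|\Big]\le\Gamma:=2\varepsilon m+2s\sqrt{\ln(2K)}.\tag{3}$$

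*Consequently:*

1. *For every $y$, we have $\mathbb E[u(\rho(y,\xi))]\le\max_A\mathbb E[u(\phi(A,y,\xi))]+\lambda\Gamma$.*
2. *If $\mathcal Y\subseteq[0,c]$ is nonempty and compact and $\hat y$ is a measurable minimizer of $\rho(\cdot,\xi')$ over $\mathcal Y$, then*
$$\mathbb E[u(\rho(\hat y,\xi))]\le\min_{y\in\mathcal Y}\mathbb E[u(\rho(y,\xi))]+\lambda\Gamma.$$

*If $0<\nu:=s/m\le1/(2R)$, the choice $\varepsilon=(R\nu)^{2/3}$ gives $\Gamma=O\big(m(R\nu)^{2/3}\sqrt{\ln(1/\nu)}\big)$, with an absolute constant.*

The plan $\hat y$ solves a deterministic problem and does not depend on $u$. When demands are dependent but bounded, a bounded number of observations is still enough, whatever the network and the protection budget.

**Corollary 2.** *Let $\xi$ have any distribution on $[0,\bar\xi]$, let $\eta\in(0,1)$, and draw*

$$n\ge\frac{K\ln(1+R/\varepsilon)+\ln(2/\eta)}{2\varepsilon^2}$$

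*independent samples. With probability at least $1-\eta$, the sample mean of $u(\rho(y,\cdot))$ is within $3\varepsilon\lambda\Lambda$ of its expectation simultaneously for all $y\in[0,c]$.*

## 3. A pinning algorithm

Theorem 1 is trivial when $\Lambda=0$, so let $\Lambda>0$. An acyclic flow serving a demand $\xi\le\bar\xi$ carries at most $\Lambda$ on each arc. Truncating $c$ and $y$ at $\Lambda$ therefore changes no shortfall, and we assume $c_a\le\Lambda$ for all $a$. Set

$$\theta=\varepsilon\Lambda/(7R).$$

The function $f(\cdot,\xi)$ is submodular. For $\xi\le\xi'$, the difference $f(\cdot,\xi)-f(\cdot,\xi')$ is nondecreasing under inclusion. Hence

$$f(Z\cap Z',\xi)+f(Z\cup Z',\xi')\le f(Z,\xi)+f(Z',\xi')\qquad(\xi\le\xi').\tag{4}$$

The same inequality holds for $f_B$, the function obtained by deleting a set $B$ of arcs.

A *pinning* is a pair $P=(I,E)$ of disjoint node sets with $\mathcal S\subseteq E$. A set $Z$ *respects* $P$ if $I\subseteq Z\subseteq\mathcal N\setminus E$. Such sets are closed under union and intersection. Define

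$$\mu_P(\xi)=\min\{f(Z,\xi):Z\text{ respects }P\},\qquad \Phi(P)=\mu_P(0)+\mu_P(\bar\xi).$$

Pinning more nodes cannot decrease either term of $\Phi$. For $Z$ respecting $P$, define its *excess* by $\operatorname{ex}(Z,\xi)=f(Z,\xi)-\mu_P(\xi)$. Excesses are nonnegative, so (4) implies

$$\max\{\operatorname{ex}(Z\cap Z',\xi),\ \operatorname{ex}(Z\cup Z',\xi')\}\le\operatorname{ex}(Z,\xi)+\operatorname{ex}(Z',\xi')\qquad(\xi\le\xi').\tag{5}$$

For an arc set $B$, let $\kappa_P(B)$ be the minimum of $\operatorname{ex}(Y,0)+\operatorname{ex}(W,\bar\xi)$ over sets $Y,W$ respecting $P$ such that $B\subseteq\delta(Y)$ and $W$ contains no tail of an arc of $B$. The minimum is $+\infty$ if there are no such sets. The functions in Theorem 1 are

$$\alpha_P(A,y)=\max_{B\subseteq A}\{(c-y)(B)-\kappa_P(B)\},\qquad\beta_P(\xi)=\xi(\mathcal N)-\mu_P(\xi).$$

**Proposition 1.** *For every pinning $P$, attack $A$, plan $y$, and $\xi\in[0,\bar\xi]$, we have $\phi(A,y,\xi)\ge\alpha_P(A,y)+\beta_P(\xi)$. Moreover, $0\le\alpha_P\le R\Lambda$, and $\beta_P$ is 1-Lipschitz in every coordinate.*

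It remains to find a few pinnings, one of which is always nearly tight. Fix $P$. Call a set $Z$ respecting $P$ *low* if $\operatorname{ex}(Z,0)\le\theta$, and *high* if $\operatorname{ex}(Z,\bar\xi)\le\theta$. Let

$$Q^+=\{\text{nodes in no low set}\},\qquad Q^-=\{\text{nodes in every high set}\}.$$

Then $Q^+\cap I=Q^-\cap E=\emptyset$. Adding a node of $Q^+\setminus E$ to $I$, or a node of $Q^-\setminus I$ to $E$, raises $\Phi$ by more than $\theta$. These sets can be arbitrarily large. The next proposition lets us branch on a bounded part of them.

**Proposition 2.** *There are sets $N^+\subseteq Q^+\setminus E$ and $N^-\subseteq Q^-\setminus I$, with $|N^+|+|N^-|\le\Phi(P)/\theta$, such that the following hold for every $Z$ respecting $P$ and every arc set $B$.*

1. *If $Z\cap N^+=\emptyset$ and all heads of $B$ lie in $Q^+\cap Z$, then $f_B(Z,\bar\xi)\ge\mu_P(\bar\xi)-|B|\theta$.*
2. *If $N^-\subseteq Z$ and all tails of $B$ lie in $Q^-\setminus Z$, then $f_B(Z,0)\ge\mu_P(0)-|B|\theta$.*

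> **Algorithm 1: Construction of the pinnings**
>
> **Input:** the network, $\bar\xi$, $R$, and $\varepsilon$.
>
> **Initialization:** $\mathcal P=\{(\emptyset,\mathcal S)\}$.
>
> **While** some $P=(I,E)\in\mathcal P$ is unprocessed, process it as follows.
>
> 1. Compute $Q^\pm$ and the sets $N^\pm$ of Proposition 2. If $Q^+\cap Q^-\ne\emptyset$, add one of its nodes to $N^+$.
> 2. Form the candidates $(I\cup\{z\},E)$ for $z\in N^+$ and $(I,E\cup\{z\})$ for $z\in N^-$. Also form $(I,E\cup N^+)$ and $(I\cup N^-,E)$.
> 3. Add to $\mathcal P$ each candidate $P'$ with $\Phi(P)+\theta<\Phi(P')\le4R\Lambda$.
>
> **Output:** $\mathcal P$.

The node added in Step 1 is not yet pinned, and adding it preserves statement 1 of Proposition 2. Processing a pinning takes $O(|\mathcal N|)$ maximum-flow computations. The algorithm uses neither $y$ nor a demand distribution, and it solves no interdiction problem. Selecting the attacks of Corollary 1 still requires maximizing each $\alpha_P$, but this is done once per plan rather than once per demand.

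Informally, the proof follows the pinnings that agree with the interdictor's optimal cut until $\Phi$ stops growing. At that point, attacked arcs with a head in $Q^+$ or a tail in $Q^-$ can be spared at little loss. The cost of making a cut pass through the remaining arcs is almost the same at every demand.

## 4. Lower bounds

The list must grow exponentially with the interdictor's budget.

**Proposition 3.** *Let $R,q\ge1$ be integers and let $\varepsilon=1/(2q)$. There is an unfortified network on which every list with the guarantee of Corollary 1 has at least $(15\varepsilon)^{-R/2}$ attacks.*

The network is a star, and the case $R=1$ explains two of our assumptions. Give a source $q$ unit arcs to separate customers, and place one unit of demand at a uniformly chosen customer. A list that omits an arc sometimes causes no shortfall although the whole demand could be cut off. Hence the error cannot be made relative to the realized demand. Furthermore, the informed interdictor causes shortfall $1$, while an uninformed one causes at most $1/q$ in expectation. Hence independence cannot be dropped from Theorem 2.

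The restriction to one commodity is also essential. In the multi-commodity model of Hien et al. (2020), each arc admits a prescribed set of commodities, which share its capacity. We use that model with unit shortfall penalties.

**Proposition 4.** *For every integer $q\ge2$, there is an unfortified two-commodity network with $O(q2^q)$ arcs and independent demands of total peak $\Lambda=3q$ with the following property. For $R=1$, using the best attack from any list of $k$ attacks loses at least $q/4-\sqrt{(q/2)\ln k}$ in expected shortfall. In particular, an error of at most $\Lambda/24$ requires $k\ge e^{q/32}$.*

In this example the total demand has mean $2q$ and variance $q/2$. Observing the demand is thus worth at least one eighth of its mean, even as the coefficient of variation tends to zero.

## 5. Conclusion

Up to an error of $\varepsilon$ times the total peak demand, attack and demand in a single-commodity network interact through a number of quantities that depends only on $R$ and $\varepsilon$. This bounds the number of attacks that an informed interdictor needs and the amount of data that protection planning needs. The main open problem is quantitative. In the worst case, the number of bits the interdictor must learn lies between order $R\log(1/\varepsilon)$ and order $R^2\varepsilon^{-1}\log(2R/\varepsilon)$. We do not know whether a list of length polynomial in $1/\varepsilon$ suffices for fixed $R$.

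# Appendix

## A. Technical proofs

### A.1. Proof of Proposition 1

Let $B\subseteq A$ have finite $\kappa_P(B)$, attained by $Y$ and $W$. Let $M$ attain $\mu_P(\xi)$, and put $Z=(M\cap W)\cup Y$. The heads of $B$ lie in $Y$, and its tails lie in neither $Y$ nor $W$. Thus $B\subseteq\delta(Z)$. Two applications of (5) give $\operatorname{ex}(Z,\xi)\le\kappa_P(B)$. Using $Z$ in (1), together with $y\le c$, we obtain

$$\phi(A,y,\xi)\ge\beta_P(\xi)-\kappa_P(B)+(c-y)(B).$$

Maximizing over $B$ proves the inequality. The range of $\alpha_P$ follows from $\kappa_P\ge0$, $\kappa_P(\emptyset)=0$, and $c_a\le\Lambda$. Finally, $\beta_P$ is a maximum of functions $\xi(Z)-c(\delta(Z))$, each of which is 1-Lipschitz in every coordinate. □

### A.2. Proof of Proposition 2

Add a sink $\tau$ and arcs $(d,\tau)$ of capacity $\bar\xi_d$. The maximum flow from $E$ to $I\cup\{\tau\}$ has value $\mu_P(\bar\xi)$. Take an acyclic maximum flow and decompose it into weighted paths, initially unmarked.

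Scan the nodes of $Q^+\setminus E$ in reverse topological order of this flow. If the unmarked paths through the current node have total weight greater than $\theta$, put the node in $N^+$ and mark those paths. Each path is marked at most once, so $|N^+|\le\mu_P(\bar\xi)/\theta$.

Consider $v\in Q^+\setminus(E\cup N^+)$. A path that visits $v$ and no node of $N^+$ afterwards was unmarked when $v$ was scanned. All such paths therefore have total weight at most $\theta$.

Let $Z$ and $B$ satisfy the hypotheses of statement 1. The heads of $B$ lie in $Z$, and hence outside $E\cup N^+$. Discard every path that visits a head of $B$ and no node of $N^+$ afterwards. This discards weight at most $|B|\theta$.

On each remaining path, consider the part from its last node in $E\cup N^+$ to its end. This part contains no head of $B$, starts outside $Z\cup\{\tau\}$, and ends inside that set. It therefore enters $Z\cup\{\tau\}$ through an arc not in $B$. These arcs have total capacity $f_B(Z,\bar\xi)$, which proves statement 1.

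For statement 2, take an acyclic maximum flow from $E$ to $I$, which has value $\mu_P(0)$. Scan $Q^-\setminus I$ in topological order and select $N^-$ by the same rule, so that $|N^-|\le\mu_P(0)/\theta$. The tails of $B$ lie outside $I\cup N^-$. Hence the paths that visit a tail of $B$ with no earlier node in $N^-$ have total weight at most $|B|\theta$.

On every other path, the part up to its first node in $I\cup N^-$ contains no tail of $B$. It starts outside $Z$ and ends in $Z$, so it enters $Z$ through an arc not in $B$. This proves statement 2. □

### A.3. Proof of Theorem 1

Let $\mathcal P$ be the output of Algorithm 1. The initial pinning has $\Phi\le\Lambda$, so every $P\in\mathcal P$ satisfies $0\le\Phi(P)\le4R\Lambda\le\ell\theta$. Each pinning therefore has at most $\ell+3$ candidates. Since $\Phi$ rises by more than $\theta$ in each generation,

$$|\mathcal P|\le\sum_{j=0}^{\ell-1}(\ell+3)^j\le K.$$

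By Proposition 1, only the right-hand inequality of (2) remains.

*Step 1: Choosing the pinning.* Fix $A,y,\xi$. Let $X$ attain the minimum in (1), and put $B=A\cap\delta(X)$. Comparison with the empty set gives $c(\delta(X))\le R\Lambda+\xi(X)$. Hence

$$f(X,0)\le f(X,\bar\xi)\le(R+1)\Lambda\le2R\Lambda,$$

and every pinning respected by $X$ has $\Phi\le4R\Lambda$.

The set $X$ respects the initial pinning. Among the members of $\mathcal P$ that it respects, choose $P$ with the largest $\Phi$. Every candidate $P'$ of $P$ that $X$ respects then has $\Phi(P')\le\Phi(P)+\theta$.

The candidates that add a node of $N^+$ to $I$, or a node of $N^-$ to $E$, raise $\Phi$ by more than $\theta$. Therefore

$$X\cap N^+=\emptyset,\qquad N^-\subseteq X.$$

So $X$ respects both $(I,E\cup N^+)$ and $(I\cup N^-,E)$, and each of these raises $\Phi$ by at most $\theta$. It follows that there are a high set $U_0$ disjoint from $N^+$ and a low set $L_0$ containing $N^-$. Moreover,

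$$Q^+\cap Q^-=\emptyset,$$

because otherwise $N^+$ would contain a node that lies in every high set, including $U_0$.

For each $z\notin Q^+$, fix a low set $L_z$ containing $z$. For each $z\notin Q^-$, fix a high set $U_z$ omitting $z$. We use two facts repeatedly:

- Low sets avoid $Q^+$, and high sets contain $Q^-$.
- By (5), intersection with a high set or union with a low set raises the excess by at most $\theta$, at any demand in $[0,\bar\xi]$.

Let $B^+$ consist of the arcs of $B$ with head in $Q^+$. Let $B^-$ consist of the arcs of $B\setminus B^+$ with tail in $Q^-$, and let $B^*$ be the rest of $B$.

*Step 2: Sparing $B^+$.* The heads of $B^+$ are not in $Q^-$, so we may define

$$U=\Big(U_0\cap\bigcap_{a\in B^+}U_{h(a)}\Big)\cup\bigcup_{a\in B\setminus B^+}L_{h(a)}.$$

Then $\operatorname{ex}(U,\bar\xi)\le(R+1)\theta$. The set $U$ contains $Q^-$ and the heads of $B\setminus B^+$. It avoids $N^+$ and the heads of $B^+$.

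Put $X_1=X\cap U$. We have $N^-\subseteq X_1$ and $B^-\cup B^*\subseteq\delta(X_1)$, and no arc of $B^+$ enters $X_1$. Inequality (4) for $f_{B^+}$ gives

$$f(X_1,\xi)+f_{B^+}(X\cup U,\bar\xi)\le f(X,\xi)-c(B^+)+f(U,\bar\xi).$$

The set $X\cup U$ avoids $N^+$ and contains the heads of $B^+$. By Proposition 2, the second term on the left is at least $\mu_P(\bar\xi)-|B^+|\theta$. Thus

$$\operatorname{ex}(X_1,\xi)\le\operatorname{ex}(X,\xi)-c(B^+)+(R+1+|B^+|)\theta.\tag{6}$$

*Step 3: Sparing $B^-$.* The tails of $B^-$ are not in $Q^+$, and those of $B^*$ are not in $Q^-$. Define

$$L=\Big(L_0\cup\bigcup_{a\in B^-}L_{t(a)}\Big)\cap\bigcap_{a\in B^*}U_{t(a)}.$$

Then $\operatorname{ex}(L,0)\le(R+1)\theta$. The set $L$ contains $N^-$ and the tails of $B^-$, and it avoids the tails of $B^*$.

Put $X_2=L\cup X_1$. We have $B^*\subseteq\delta(X_2)$, and no arc of $B^-$ enters $X_2$. Inequality (4) for $f_{B^-}$ gives

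$$f_{B^-}(L\cap X_1,0)+f(X_2,\xi)\le f(L,0)+f(X_1,\xi)-c(B^-).$$

The set $L\cap X_1$ contains $N^-$ and no tail of $B^-$. By Proposition 2, the first term on the left is at least $\mu_P(0)-|B^-|\theta$. Combining this with (6) and $|B^+|+|B^-|\le R$ yields

$$\operatorname{ex}(X_2,\xi)-c(B^*)\le\operatorname{ex}(X,\xi)-c(B)+(3R+2)\theta.\tag{7}$$

*Step 4: Removing the dependence on demand.* Let $L^*$ be the union of a set attaining $\mu_P(0)$ with the sets $L_{h(a)}$, $a\in B^*$. Let $W$ be the intersection of a set attaining $\mu_P(\bar\xi)$ with the sets $U_{t(a)}$, $a\in B^*$. Then $\operatorname{ex}(L^*,0)\le R\theta$ and $\operatorname{ex}(W,\bar\xi)\le R\theta$, and $W$ contains no tail of $B^*$.

The set $Y=L^*\cap X_2$ satisfies $B^*\subseteq\delta(Y)$. By (5), it has $\operatorname{ex}(Y,0)\le R\theta+\operatorname{ex}(X_2,\xi)$. Therefore

$$\kappa_P(B^*)\le\operatorname{ex}(X_2,\xi)+2R\theta.\tag{8}$$

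Using the choice of $X$, inequalities (7) and (8), and $y\ge0$, we conclude that

$$\begin{aligned}\phi(A,y,\xi)&=\beta_P(\xi)-\operatorname{ex}(X,\xi)+c(B)-y(B)\\&\le\beta_P(\xi)-\kappa_P(B^*)+(c-y)(B^*)+(5R+2)\theta\\&\le\beta_P(\xi)+\alpha_P(A,y)+\varepsilon\Lambda.\qquad\square\end{aligned}$$

### A.4. Proof of Theorem 2

We use the bounded-differences inequality (McDiarmid 1989). Suppose $G$ is a function of independent variables, and changing the $j$th variable changes $G$ by at most $b_j$. Then $\mathbb E[e^{r(G-\mathbb EG)}]\le\exp(r^2\sum_jb_j^2/8)$ for all real $r$. For $k$ such functions, each with $\sum_jb_j^2\le b$, Jensen's inequality and optimization over $r$ give

$$\mathbb E\Big[\max_{i\le k}(G_i-\mathbb EG_i)\Big]\le\sqrt{(b/2)\ln k}.\tag{9}$$

Draw independent copies $\zeta,\zeta'$ of the demand. For each $d$, exchange $\zeta_d$ and $\zeta'_d$ according to an independent fair coin. Because the demands are independent, the resulting pair has the law of $(\xi,\xi')$, and we denote it so.

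Condition on $(\zeta,\zeta')$, and apply Theorem 1 with $\bar\xi_d=\max\{\zeta_d,\zeta'_d\}$. The functions $\beta_P$ do not depend on the coins. By (2), the supremum $\Delta$ in (3) satisfies

$$\Delta\le\varepsilon\Lambda+\max_{P\in\mathcal P}|\beta_P(\xi)-\beta_P(\xi')|.$$

Each difference $\beta_P(\xi)-\beta_P(\xi')$ changes sign when all coins are flipped, so its conditional mean is zero. Flipping coin $d$ changes it by at most $2|\zeta_d-\zeta'_d|$. Let $V=\sum_d(\zeta_d-\zeta'_d)^2$. Applying (9) to these differences and their negatives gives

$$\mathbb E[\Delta\mid\zeta,\zeta']\le\varepsilon\Lambda+\sqrt{2V\ln(2K)}.$$

Since $\mathbb E\Lambda\le2m$ and $\mathbb EV=2s^2$, Jensen's inequality proves (3).

For statement 1, let $A(\xi)$ be an optimal attack. Then $u(\rho(y,\xi))\le u(\phi(A(\xi),y,\xi'))+\lambda\Delta$. Take expectations and use the independence of $A(\xi)$ and $\xi'$.

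For statement 2, every fixed $y\in\mathcal Y$ satisfies

$$\rho(\hat y,\xi)\le\rho(\hat y,\xi')+\Delta\le\rho(y,\xi')+\Delta.$$

Apply $u$ and take expectations.

Finally, let $\varepsilon=(R\nu)^{2/3}$. Then $R^2/\varepsilon\le\nu^{-2}$, so $\ln(2K)=O(R^2\varepsilon^{-1}\ln(1/\nu))$. Since $sR/\sqrt\varepsilon=m(R\nu)^{2/3}$, the stated rate follows. □

### A.5. Proof of Corollary 2

Assume $\Lambda>0$. Classify each plan $y$ by the integers $\lfloor\max_A\alpha_P(A,y)/(\varepsilon\Lambda)\rfloor$, $P\in\mathcal P$. There are at most $(1+R/\varepsilon)^K$ classes. By (2), the functions $\rho(y,\cdot)$ of two plans in one class differ by at most $2\varepsilon\Lambda$.

For each class, let $g$ be the pointwise infimum of its functions $u(\rho(y,\cdot))$. This is a Lipschitz function whose range has length at most $\lambda\Lambda$. Hoeffding's inequality shows that its sample mean deviates from its expectation by more than $\varepsilon\lambda\Lambda$ with probability at most $2e^{-2n\varepsilon^2}$. A union bound over the classes makes the total probability at most $\eta$. The result follows because $0\le u(\rho(y,\cdot))-g\le2\varepsilon\lambda\Lambda$ throughout the class. □

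### A.6. Proof of Proposition 3

Join a source by unit arcs to $R$ groups of $q$ demand nodes, each with peak demand 1. Then $\varepsilon\Lambda=R/2$. Independently in each group, place one unit of demand at a uniformly chosen node. Every such demand has $\rho(0,\xi)=R$.

If an attack $A$ contains $k_j$ arcs of group $j$, then

$$\mathbb E\big[q^{\phi(A,0,\xi)}\big]=\prod_{j=1}^R\Big(1+\frac{(q-1)k_j}{q}\Big)\le e^R.$$

By Markov's inequality, $\phi(A,0,\xi)\ge R/2$ has probability at most $(e^2/q)^{R/2}\le(15\varepsilon)^{R/2}$. For a list with the required guarantee, these events must cover every outcome. □

## B. Extension to variable capacities and multiple commodities

### B.1. Variable capacities

Suppose that arc $a$ receives extra indestructible capacity $w_a\in[0,\bar w_a]$. This may represent an expansion that is still undecided or, on an arc leaving a source, a fluctuating supply.

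**Theorem 3.** *Let $\Lambda=\bar\xi(\mathcal N)+\bar w(\mathcal A)$. For one commodity, (2) holds simultaneously for all $w\in[0,\bar w]$, with the same $K$, with $\alpha_P$ independent of $w$, and with $\beta_P$ a function of $(\xi,w)$. Hence, for each $y$, one list of at most $K$ attacks is within $\varepsilon\Lambda$ of optimal for all $(\xi,w)$.*

*Proof.* In Section 3 and Appendices A.1–A.3, replace $f(X,0)$, $f(X,\xi)$, and $f(X,\bar\xi)$, respectively, by

$$\begin{aligned}g_0(X)&=c(\delta(X))+\textstyle\sum_{a:\,h(a)\in X}\bar w_a,\\g(X)&=(c+w)(\delta(X))+\xi(\mathcal N\setminus X),\\g_1(X)&=c(\delta(X))+\bar\xi(\mathcal N\setminus X)+\textstyle\sum_{a:\,t(a)\notin X}\bar w_a.\end{aligned}$$

Deleting an arc now means setting $c_a=0$, and (1) holds with $g$. The proofs use three further properties of these functions.

First, they use (4). All three functions are submodular, and the differences

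$$\begin{aligned}(g_0-g)(X)&=\textstyle\sum_a\mathbf 1[h(a)\in X]\big(\bar w_a-w_a\mathbf 1[t(a)\notin X]\big)-\xi(\mathcal N\setminus X),\\(g-g_1)(X)&=-\textstyle\sum_a\mathbf 1[t(a)\notin X]\big(\bar w_a-w_a\mathbf 1[h(a)\in X]\big)-(\bar\xi-\xi)(\mathcal N\setminus X)\end{aligned}$$

are nondecreasing under inclusion. So (4) holds for any two of the functions taken in the order $g_0,g,g_1$, with repetition allowed, and also after arcs are deleted.

Second, Proposition 2 uses that the two extreme functions are cut capacities. For $g_1$, add arcs $(t(a),\tau)$ of capacity $\bar w_a$. For $g_0$, add a new source outside every $Z$, with arcs of capacity $\bar w_a$ to the nodes $h(a)$. The path arguments are unchanged.

Third, Step 1 uses a bound on the optimal set $X$. Comparison with the empty set still gives $c(\delta(X))\le R\Lambda+\xi(X)$. Hence $g_0(X)$ and $g_1(X)$ are at most $(R+1)\Lambda$, as required. □

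### B.2. Two commodities: proof of Proposition 4

Commodity 1 has $2q$ demand nodes, arranged in $q$ pairs. Their demands are independent and uniform on $\{0,1\}$. Let $S_1,\dots,S_{2^q}$ be the sets containing exactly one node from each pair.

Join the source of commodity 1 to each demand node $d$ by a separate path of unit arcs. On this path, designate an interior arc $b_{id}$ for each $i$ with $d\in S_i$. Choose the designated arcs to be node-disjoint. Commodity 1 may use only these paths.

Commodity 2 has source $v_0$ and a fixed demand $q$ at $v_{2^q}$. These nodes are joined by trunk arcs $a_i=(v_{i-1},v_i)$ of capacity $q$. For each $d\in S_i$, add unit detour arcs from $v_{i-1}$ to the tail of $b_{id}$, and from the head of $b_{id}$ to $v_i$. Commodity 2 may use only the trunk, detour, and designated arcs. The network has $O(q2^q)$ arcs, and $\Lambda=3q$.

With no attack there is no shortfall, and an attack on a unit arc causes a shortfall of at most 1. If $a_i$ is attacked, all of commodity 2 and all deliveries to $S_i$ must share the $q$ unit arcs $b_{id}$, $d\in S_i$. The shortfall is then at least $\xi(S_i)$. It equals $\xi(S_i)$, because all other demand can be met when $S_i$ is left unserved.

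The informed interdictor can therefore select the larger demand from every pair, which gives an expected shortfall of at least $3q/4$. For each fixed attack, the shortfall has mean at most $q/2$. It is either a sum of $q$ independent fair bits or a single variable in $[0,1]$, so it satisfies the exponential-moment bound behind (9) with $b=q$. The best of $k$ listed attacks thus has expected shortfall at most $q/2+\sqrt{(q/2)\ln k}$.

Subtracting gives the claimed loss. A loss of at most $\Lambda/24=q/8$ forces $\ln k\ge q/32$. □
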